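# The Cost of Transporting Causal Effects from Confidently Linked Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Record linkage favours rare profiles, so an effect estimated on linked data has to be transported back to the source population. This paper determines what that step costs. We consider two random samples linked on $d$ independent, non-uniform categorical variables recorded without error, at cutoffs that admit only a large-deviation tail of the profiles. The design and the propensity score are known. The conditional effect has interactions of order at most $k$, where $k/d$ is below a small constant, and this model has $D$ parameters. All rates hold up to factors exponential in $k$.

With $N$ expected links, and only a bound $\delta$ on the false discovery proportion, the minimax error is $\min\{1,D(\delta+N^{-1/2})\}$. The linked data therefore need not cover the baseline population, but a vanishing false discovery proportion is not enough. In an explicit example this proportion vanishes and a correctly specified g-formula converges to minus the true effect. If the outcome level is unrestricted and possible profiles outnumber individuals, no method using both complete files beats the rate $D/\sqrt N$ available at cutoff $1/2$ with exact scores. We also find the rate-optimal cutoff when the scores only bound the probability of a false link.

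## 1 Introduction

When treatment and outcome are stored in different files without a shared identifier, causal inference usually proceeds in two stages. Pairs of records whose linkage score reaches a cutoff $\lambda$ are declared linked, and the effect is estimated from these pairs. Raising the cutoff lowers the false discovery proportion (FDP). It also confines the analysis to individuals with unusual linking variables, who may respond unusually to treatment.

Robach et al. [2026] formalise this tension and recommend strict linkage followed by a transport estimator such as the g-formula. Their Theorem 1 recovers the average effect when the expected FDP vanishes and the region missed by the linked sample is internal and of vanishing probability. Their Theorem 2 gives the attenuation factor $1-\mathbb E[\mathrm{FDP}]$ for the difference in means, and they leave other estimators open. Their simulation uses independent, skewed categorical linking variables without registration errors. We ask how far the two theorems can be improved for such variables, as their number $d$ grows.

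The answer depends on the dimension $D$ of the interaction model for the conditional effect. With a known design, transport remains possible when the linkable profiles carry an exponentially small share of the population. However, it multiplies both the FDP and the sampling error by $D$, up to factors exponential in the interaction order, and no estimator based on the linked data avoids this. The cause is specific to linkage. The logarithm of a profile's frequency is an additive function of the linking variables. It varies by $O(1)$ over most of the linked sample, and its typical value in the baseline lies a distance of order $d$ away.

Attenuation by false links and its correction go back to Neter et al. [1965] and Lahiri and Larsen [2005]. Causal versions appear in Wortman and Reiter [2018] and Slawski [2025]. Ferman and Finamor [2026] avoid linkage decisions by summing the outcomes of all candidate records. Their estimator is unbiased under Bernoulli assignment, and their asymptotic theory assumes boundedly many candidates. These works analyse particular estimators. We give lower bounds over all estimators, in a setting where a typical record may have exponentially many candidates.

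The cost of polynomial extrapolation is a classical subject [Hoel and Levine, 1964]. Minimax extrapolation under deterministic or rare treatment is studied in [arXiv:2612.45279]. The closest general inequality is due to Kalavasis et al. [2024]. For the uniform hypercube conditioned on a set of probability $q$, they transfer mean squares of degree-$k$ polynomials with small influences, at a cost of order $q^{-2k}$. Our sets have exponentially small probability. For these sets we obtain the cost $e^{O(k)}D^2$ with no condition on influences, and we show that it is attained.

Section 2 describes the selection. Section 3 gives the minimax error for a given FDP, and Section 4 computes the bias of the g-formula. Section 5 constructs an optimal estimator and compares it with methods that use both complete files. Section 6 derives the optimal cutoff. Proofs are in the Appendix.

## 2 Linked Data and the Selection of Rare Profiles

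Fix $\varepsilon\in(0,1/4]$. Positive constants $c,C$ depend only on $\varepsilon$ and may change from line to line. We assume throughout that $d$ is large and that $1\le k\le c_0d$, for a small constant $c_0=c_0(\varepsilon)>0$. We write $a\asymp b$ if $c\le a/b\le C$, and $a\asymp_k b$ if $C^{-k}\le a/b\le C^k$.

### 2.1 Population and estimand

Each individual has covariates $X$, which include the linking variables $Z$, a binary treatment $T$, and potential outcomes $Y(0),Y(1)\in[0,1]$. The baseline file $\mathcal A$ records $(X,T)$ and the follow-up file $\mathcal B$ records $(Z,Y)$. Both files are unordered and free of registration errors.

**Assumption 1.** *The population consists of a Poisson$(M)$ number of i.i.d. individuals. Each enters $\mathcal A$ with probability $f_A$ and $\mathcal B$ with probability $f_B$, where $f_A,f_B\in[\varepsilon,1-\varepsilon]$. All inclusions are independent of each other and of the individuals' characteristics.*

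**Assumption 2.** *$Y=Y(T)$, the potential outcomes are independent of $T$ given $X$, and $\pi(X)=\mathbb P(T=1\mid X)\in[\varepsilon,1-\varepsilon]$.*

**Assumption 3.** *$Z$ consists of $d$ independent categorical fields. Each field has at least two values, all of probability at least $\varepsilon$. In at least $\varepsilon d$ fields, the largest probability is at least $1+\varepsilon$ times the smallest.*

A value $z$ of $Z$ is a *profile*, and $p(z)$ is its probability. Let $\mathcal G_k$ be the span of the functions of at most $k$ fields, and let $D=\dim\mathcal G_k$. Then
$$(d/k)^k\le\sum_{j\le k}\binom dj\le D\le\Big(\frac{ed}{\varepsilon k}\Big)^k,\qquad\text{so that}\qquad D\asymp_k\frac{d^k}{k!}.$$
The factors hidden in $\asymp_k$ are constants for fixed $k$, and are $D^{o(1)}$ for $k=o(d)$.

**Assumption 4.** *The conditional effect $\tau(z)=\mathbb E[Y(1)-Y(0)\mid Z=z]$ belongs to $\mathcal G_k$.*

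The outcome level $\mathbb E[Y\mid Z]$ is unrestricted. The estimand is the average treatment effect $\theta=\mathbb E_p\tau$. The analyst knows $M,f_A,f_B$ and the law of $(X,T)$. By *minimax error* we mean the smallest worst-case root mean squared error, over the outcome laws allowed by Assumptions 2 and 4.

### 2.2 Sample selection

The score of a pair is the probability that it is a true link, given the linking variables in both files. If a profile occurs at least twice in either file, symmetry puts all of its scores below $1/2$. If it occurs once in each file, the records come from one person or from two. By Poisson thinning, the odds of two persons against one are
$$\omega(z)=(1-f_A)(1-f_B)Mp(z).$$
A cutoff $\lambda\in[1/2,1)$ therefore links exactly the profiles that occur once in each file and satisfy $\omega(z)\le t$. We call $t=(1-\lambda)/\lambda\in(0,1]$ the *threshold*.

Profiles with $\omega\le t$ are linked independently of each other, with probability
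$$\ell(z)=f_Af_BMp(z)\,(1+\omega(z))\,e^{-(f_A+f_B-f_Af_B)Mp(z)}\asymp\omega(z).$$
The expected number of links and the law of a linked profile are
$$N_t=\sum_{z:\,\omega(z)\le t}\ell(z),\qquad Q_t(z)=\frac{\ell(z)\,\mathbf 1\{\omega(z)\le t\}}{N_t}.$$

The *linked data* consist of file $\mathcal A$ with an outcome attached to each linked record. Given $\mathcal A$ and the linked set, links are false independently, with probability $\varphi(z)$. A true link carries the record's own outcome. A false link carries an independent draw from the law of $Y$ given $Z=z$. We measure the FDP by $\mathrm{FDP}_t=\mathbb E_{Q_t}\varphi$, the expected number of false links divided by the expected number of links.

Under Assumption 1 the scores are exact, and $\varphi=\omega/(1+\omega)$. Theorems 1 and 4 concern an analyst who cannot rely on exact scores. There we keep the law of $\mathcal A$ and of the linked set, and treat $\varphi$ as an unknown function with values in $[0,1]$.

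### 2.3 Selective thresholds

For real $b$, put
$$\Omega_b=\sum_z\omega(z)^b,\qquad p_b=\omega^b/\Omega_b,\qquad\kappa(b)=\frac{\mathrm d}{\mathrm db}\log\Omega_b=\mathbb E_{p_b}\log\omega .$$
Each $p_b$ is a product law, $p_1=p$, and $\kappa$ is strictly increasing.

**Definition 1.** *A threshold $t\in(0,1]$ is selective if $\log t=\kappa(\beta)$ for some $\beta=\beta(t)\in[-1/\varepsilon,\,1-\varepsilon]$.*

A selective threshold excludes typical profiles but admits many more than the very rarest ones. For example, take identically distributed fields with entropy $h_0$ and smallest probability $p_{\min}$, and let $M=e^{hd}$ with $h_0<h<\log(1/p_{\min})$. Then every threshold $t=e^{-o(d)}$ is selective, provided $\varepsilon$ is small enough.

**Lemma 1.** *Under Assumptions 1 and 3, let $t$ be selective. Put $\beta=\beta(t)$, $v=\log(\omega/t)$ and $G=v^k/k!$, and let $\operatorname{Ent}$ denote Shannon entropy.*

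*(a) $N_t\asymp d^{-1/2}t^{1-\beta}\Omega_\beta=d^{-1/2}\,t\,e^{\operatorname{Ent}(p_\beta)}$, and $N_{\varepsilon^kt}\ge C^{-k}N_t$.*

*(b) $|v|\le d\log(1/\varepsilon)$, $\ \mathbb E_pv\ge cd$, and $p\{\omega\le t\}\le e^{-cd}$.*

*(c) $G\in\mathcal G_k$, $\ \mathbb E_{Q_t}G^2\le C^k$, and $C^{-k}D\le\mathbb E_pG\le\sup|G|\le C^kD$.*

By (b), the region missed by linkage has probability close to one, so the positivity condition of Robach et al. [2026, Assumption 5] fails. The function $G$ in (c) is small on the linked sample and large in the baseline. It drives all our lower bounds.

## 3 Implications for effect recoverability

We first consider an analyst who has the linked data and a bound on their FDP.

**Theorem 1.** *Under Assumptions 1–4, let $t$ be selective and $\delta\in[0,1]$. Suppose that $\varphi$ is known only to satisfy $\mathrm{FDP}_t\le\delta$. The minimax error for estimating $\theta$ from the linked data at threshold $t$ is*
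$$\asymp_k\ \min\Big\{1,\ D\big(\delta+N_t^{-1/2}\big)\Big\}.$$
*In particular, for fixed $k$, uniformly consistent estimation is possible as $d\to\infty$ if and only if $D\delta\to0$ and $N_t/D^2\to\infty$.*

Under Assumption 4 the missed region may thus be almost the whole population. In exchange, the FDP must vanish faster than $1/D$, and the number of links must exceed the square of the number of parameters.

**Remark 1.** Transport here requires extrapolation, even for additive effects. The additive function $v$ is nonpositive on every linked profile and has a positive mean under $p$. Hence no normalised nonnegative weights on the linked records reproduce the marginal frequencies of the fields.

Moreover, the effect $\tau=v/(4d\log(1/\varepsilon))$ has $\theta\ge c$. For this effect, every inverse-propensity contrast with nonnegative weights determined by the linking variables has a nonpositive conditional mean. This agrees with the simulation of Robach et al. [2026], where weighting fails and outcome modelling succeeds.

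## 4 Bias amplification

The lower bound in Theorem 1 chooses $\varphi$ adversarially. The g-formula suffers the same amplification with exact scores and a constant effect. For $X=Z$, let $\widehat\theta_{\mathrm G}$ be the average over $\mathcal A$ of $\widehat\mu_1-\widehat\mu_0$, where $\widehat\mu_1$ and $\widehat\mu_0$ are the least squares fits in $\mathcal G_k$ to the two arms of the linked data.

Consider the following example, in which $k$ and $0<\alpha<1/2$ are fixed and $d\to\infty$.

- The fields are i.i.d. Bernoulli$(\alpha)$, with $X=Z$ and $\pi=1/2$.
- The means of $Y(0)$ and $Y(1)$ given $Z$ are constants, with difference $\theta$.
- The threshold satisfies $t\to0$ and $\log t=o(d)$.
- $M$ is chosen so that $\omega(z)=t$ when $\sum_jz_j=w$, for integers $w$ with $w/d\to u\in(\alpha,1)$.

Put
$$\rho=\frac{\alpha}{1-\alpha},\qquad r=\rho\,\frac{1-u}{u},\qquad\gamma=(u-\alpha)\,\frac{(1-\rho)(1-r)}{1-r\rho}>0 .$$

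**Theorem 2.** *In this example, under Assumptions 1 and 2 and with exact scores, $\mathrm{FDP}_t\sim t(1-r)/(1-r\rho)$ and*
$$\widehat\theta_{\mathrm G}=\theta\Big\{1-(1+o(1))\,\mathrm{FDP}_t\,\frac{(\gamma d)^k}{k!}\Big\}+O_{\mathbb P}(e^{-cd}),$$
*where $c>0$ may depend on the fixed parameters.*

For instance, $\alpha=1/10$ and $u=1/2$ give $\gamma=0.32$. With an additive model and $\mathrm{FDP}_t\sim6.25/d$, we obtain
$$\mathrm{FDP}_t\longrightarrow0\qquad\text{and}\qquad\widehat\theta_{\mathrm G}\overset{\mathbb P}{\longrightarrow}-\theta .$$
The outcome model is correct and there are exponentially many links. False links concentrate on the most common linked profiles, so the effect appears to weaken slightly as profiles become more common. The regression extends that trend all the way to the typical profile.

This does not contradict Robach et al. [2026], whose attenuation formula concerns the difference in means. It shows that the formula does not extend to the transported estimate, even as a bound.

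## 5 Estimation

### 5.1 Signed weighting estimators

By Remark 1, exact balance requires some negative weights. The next lemma shows that they need not be large.

**Lemma 2.** *Under Assumptions 1 and 3, let $t$ be selective. For every profile $z^*$ there is a function $a_{z^*}$ with $|a_{z^*}|\le C^kD$ such that*
$$\mathbb E_{Q_t}[a_{z^*}\,g]=g(z^*)\qquad\text{for all }g\in\mathcal G_k.$$

Let $a=\sum_{z^*}p(z^*)a_{z^*}$ and $H=T/\pi(X)-(1-T)/(1-\pi(X))$. The estimator
$$\widehat\theta_t=\frac1{N_t}\sum_{(i,j)\text{ linked}}a(Z_i)H_iY_j,\tag{1}$$
truncated to $[-1,1]$, attains the rate in Theorem 1. With exact scores, multiplying each term by $1+\omega(Z_i)$ makes the untruncated estimator unbiased.

### 5.2 Estimators that use both complete files

One might hope to do better by modelling links and outcomes jointly, or by keeping the ambiguous records. The next theorem covers all such methods.

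**Theorem 3.** *Under Assumptions 1–4 and with exact scores, suppose that $t=1$ is selective, and let $\beta=\beta(1)$. Let $\mathcal R_{\rm link}$ be the minimax error from the linked data at cutoff $1/2$, and $\mathcal R_{\rm all}$ the minimax error from the complete files $\mathcal A$ and $\mathcal B$. Then $\mathcal R_{\rm link}\asymp_kDN_1^{-1/2}$. Moreover:*

*(i) if $\beta\ge-1+\varepsilon$, then $\mathcal R_{\rm all}\asymp_kDN_1^{-1/2}$;*

*(ii) if $\beta\le-1-\varepsilon$, then $\mathcal R_{\rm all}\le e^{-cd}\,\mathcal R_{\rm link}$.*

If $M$ is at most the number of possible profiles, Jensen's inequality gives $\kappa(0)\le0$. Then $\beta\ge0$ and case (i) applies. In that case, linking and then transporting is rate-optimal, although it uses only an exponentially small share of the outcomes. The proof of (i) uses the freedom in the outcome level.

## 6 Choosing the linkage cutoff

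Suppose now that the scores are only conservative, in the sense that $\varphi\le\omega$. The analyst receives all links at cutoff $1/2$, and may compare or combine any stricter cutoffs. The bias bound $t$ and the noise level $N_t^{-1/2}$ balance at a threshold $t_*$ satisfying
$$t_*^{\,3-\beta(t_*)}\,\Omega_{\beta(t_*)}=\sqrt d.\tag{2}$$
Indeed, for a selective solution, Lemma 1(a) gives $t_*^2N_{t_*}\asymp1$. Since $\beta(t)$ minimises the log-convex function $b\mapsto t^{-b}\Omega_b$, such a solution equals
$$t_*=\max_{b\le1}\big(\sqrt d/\Omega_b\big)^{1/(3-b)}.\tag{3}$$
It depends only on $M$, the sampling fractions and the Rényi entropies of the fields.

**Theorem 4.** *Under Assumptions 1–4, suppose that (2) has a selective solution $t_*$, and that $\varphi$ is known only to satisfy $\varphi\le\omega$. The minimax error from the linked data at cutoff $1/2$ is $\asymp_kDt_*$. It is attained by estimator (1) at the single cutoff $\lambda=1/(1+t_*)$.*

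*If in addition $k$ is fixed, $X=Z$, and both potential outcome regressions lie in $\mathcal G_k$, then the g-formula at this cutoff satisfies $\widehat\theta_{\mathrm G}-\theta=O_{\mathbb P}(Dt_*)$.*

When $t=1$ is also selective, taking $b=\beta(1)$ in (3) gives $t_*\ge cN_1^{-1/(3-\beta(1))}$. Losing exact calibration therefore costs a power of the number of links.

A selective solution exists over a wide range. Take identically distributed fields with a unique least likely value, and let $M=e^{hd}$ with $\frac23h_0<h<\log(1/p_{\min})$. Equation (2) reads $3\kappa(\beta)+\operatorname{Ent}(p_\beta)=\frac12\log d$. Divide the left side by $d$ and let $d\to\infty$. The limit equals $3h-2h_0>0$ at $\beta=1$, and tends to $3(h+\log p_{\min})<0$ as $\beta\to-\infty$. So there is a root in a fixed compact subset of $(-\infty,1)$, and it has $t_*^3=\sqrt d\,e^{-\operatorname{Ent}(p_\beta)}<1$.

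This range includes values $h<h_0$, for which almost every true link is found at cutoff $1/2$. Even then, an exponentially small fraction of the links suffices for the optimal rate.

## 7 Conclusion and Discussion

Table 1 collects the rates. Linking and then transporting works far beyond the positivity condition under which it was proposed, and in case (i) of Theorem 3 no other strategy has a better rate. However, the FDP alone does not tell whether a transported estimate is reliable. It has to be compared with $1/D$.

| Data | Knowledge of false links | Minimax error |
|---|---|---|
| Links at threshold $t$ | $\mathrm{FDP}_t\le\delta$ | $\min\{1,D(\delta+N_t^{-1/2})\}$ |
| Links at all cutoffs | $\varphi\le\omega$ | $Dt_*$ |
| Links at all cutoffs | Exact scores | $DN_1^{-1/2}$ |
| Both files, $\beta(1)\ge-1+\varepsilon$ | Exact scores | $DN_1^{-1/2}$ |

*Table 1: Rates under Assumptions 1–4, up to factors $e^{O(k)}$. The threshold appearing in each rate is assumed selective.*

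The results are asymptotic in the number of fields, and we have not evaluated the constants for small $d$. They do not cover dependent fields or registration errors. Both change the shape of the selected region, and may change the factor $D$.

## Appendix: Proof of Theorems

### A.1 The linked sample lies in a thin layer far from the typical profiles

We prove Lemma 1 by exponential tilting, as in Bahadur and Ranga Rao [1960]. For $b\in[-2/\varepsilon,1]$, every value of every field has probability at least $c$ under $p_b$. Assumption 3 therefore gives
$$\kappa'(b)=\operatorname{Var}_{p_b}(\log\omega)\asymp d,\qquad\operatorname{Ent}(p_b)\ge cd.\tag{4}$$

For the moment, allow any $t\le1$ with $\beta=\beta(t)\in[-2/\varepsilon,1-\varepsilon]$. Under $p_\beta$, the variable $v$ is a sum of $d$ independent, centred, uniformly bounded terms, with variance $\asymp d$. By the Berry–Esseen theorem, its distribution function is uniformly within $C/\sqrt d$ of the normal one with the same variance. Hence every unit interval has probability at most $C/\sqrt d$. Likewise, $[-K,0]$ has probability at least $c/\sqrt d$ for a large constant $K$. Summing over unit intervals gives
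$$\sum_z\omega^\beta e^{-\varepsilon|v|}|v|^j\le C^{j+1}j!\;d^{-1/2}\,\Omega_\beta\qquad(j\ge0).\tag{5}$$
On $\{v\le0\}$ we have
$$\ell\asymp\omega=t^{1-\beta}\omega^\beta e^{-(1-\beta)|v|}.\tag{6}$$

*Part (a).* The upper bound on $N_t$ follows from (5) with $j=0$ and (6). The lower bound follows by restricting (6) to $-K\le v\le0$. Also $\operatorname{Ent}(p_\beta)=\log\Omega_\beta-\beta\log t$.

Now let $t$ be selective. By (4) and $k\le c_0d$, we have $\kappa(\beta-1/\varepsilon)\le\log(\varepsilon^kt)$. Thus $\beta'=\beta(\varepsilon^kt)$ lies in $[-2/\varepsilon,\beta]$. Since $\beta$ minimises $b\mapsto t^{1-b}\Omega_b$,
$$N_{\varepsilon^kt}\asymp d^{-1/2}\varepsilon^{k(1-\beta')}t^{1-\beta'}\Omega_{\beta'}\ge C^{-k}N_t .$$

*Part (b).* The range of $v$ has length at most $d\log(1/\varepsilon)$, and $\mathbb E_{p_\beta}v=0$. This bounds $|v|$. By (4), $\mathbb E_pv=\kappa(1)-\kappa(\beta)\ge2c_1d$ for a constant $c_1>0$. Hoeffding's inequality gives $p\{v\le c_1d\}\le e^{-cd}$.

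*Part (c).* The function $v$ is additive, so $G\in\mathcal G_k$. Equations (5) and (6) with $j=2k$ give $\mathbb E_{Q_t}G^2\le C^k(2k)!/k!^2\le(4C)^k$. Part (b) bounds $\sup|G|$. Finally, for small $c_0$,
$$\mathbb E_pv^k\ge\tfrac12(c_1d)^k-e^{-cd}\big(d\log(1/\varepsilon)\big)^k\ge\tfrac14(c_1d)^k.\qquad\square$$

We record one consequence. By (4) and part (a), $N_1^{-1/2}\le e^{-cd}$ in Theorem 3, and $t_*\le e^{-cd}$ in Theorem 4. Since $D\le(e/(\varepsilon c_0))^{c_0d}$, a small $c_0$ ensures, in the respective theorems,
$$DN_1^{-1/2}\le1,\qquad Dt_*\le1.\tag{7}$$

### A.2 Signed weights of size $D$ transport every effect in the model

We use the standard fact that a low-degree polynomial is determined by its values on a Hamming ball. For $R\subseteq\{1,\dots,d\}$, let $z^R$ be $z$ with the fields in $R$ replaced by those of $z^*$. For every $z$ and every $g\in\mathcal G_k$,
$$g(z^*)=\sum_{|R'|\le k}\ \sum_{R\subseteq R'}(-1)^{|R'\setminus R|}\,g(z^R).\tag{8}$$
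Indeed, Möbius inversion gives this identity with $R'$ ranging over all subsets. If $|R'|>k$, each component of $g$ ignores some field in $R'$, so the inner sum vanishes. The right side of (8) has at most $2^kD$ terms.

Draw $z$ from $p$ conditioned on $\omega\le\varepsilon^kt$. Changing one field multiplies $\omega$ by at most $1/\varepsilon$, so $\omega(z^R)\le t$ whenever $|R|\le k$. For a profile $z'$ with $\omega(z')\le t$,
$$\mathbb P(z^R=z')\le\frac{\varepsilon^{-k}p(z')}{p\{\omega\le\varepsilon^kt\}}\le C^k\frac{\ell(z')}{N_{\varepsilon^kt}}\le C^kQ_t(z').$$
The first inequality holds because $z$ must agree with $z'$ outside $R$. The last is Lemma 1(a). Average (8) over $z$, and take $a_{z^*}$ to be the resulting signed sum of densities with respect to $Q_t$. This proves Lemma 2. $\square$

We turn to estimator (1). By Assumption 2, $\mathbb E[HY\mid Z]=\tau(Z)$, $\mathbb E[H\mid Z]=0$ and $|H|\le1/\varepsilon$. Hence
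$$\mathbb E\widehat\theta_t=\mathbb E_{Q_t}[a(1-\varphi)\tau]=\theta-\mathbb E_{Q_t}[a\varphi\tau].$$
Different profiles contribute independent terms, so $\operatorname{Var}\widehat\theta_t\le\sup|a|^2/(\varepsilon^2N_t)$. The root mean squared error is therefore at most
$$C^kD\big(\mathrm{FDP}_t+N_t^{-1/2}\big).$$
After truncation, this gives the upper bound of Theorem 1. It gives that of Theorem 4 because $\mathrm{FDP}_{t_*}\le t_*\asymp N_{t_*}^{-1/2}$. With exact scores, the factor $1+\omega=1/(1-\varphi)\le2$ removes the bias. Thus $\mathcal R_{\rm all}\le\mathcal R_{\rm link}\le C^kDN_1^{-1/2}$.

### A.3 False links and noise can hide an effect that is $D$ times larger in the baseline

We use Le Cam's bound [Tsybakov, 2009, Theorem 2.2]. If two laws of the data have Kullback–Leibler divergence at most one, every estimator has root mean squared error at least a universal constant times the difference of the two values of $\theta$, under one of the laws. The same holds for two mixtures with $\theta$ constant on each. The argument follows the modulus of continuity method [Donoho and Liu, 1991] and its version for contamination [Chen et al., 2018].

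Take binary potential outcomes, independent of $T$ given $X$, such that
$$\mathbb P(Y=1\mid X,T)=q(Z)+\tau(Z)\,(T-\pi(X)).\tag{9}$$
The conditional effect is then $\tau$, and $\mathbb E[Y\mid Z]=q(Z)$. A linked outcome follows (9) with $\tau$ replaced by $(1-\varphi)\tau$.

Let $q=1/2$ and $\tau_\pm=\frac14\pm g$, where $g=sG$ and $0\le s\le s_0:=1/(8\sup|G|)$. All probabilities in (9) lie in $[1/8,7/8]$. By Lemma 1(c),
$$s_0\ge C^{-k}/D,\qquad\theta_+-\theta_-\ge C^{-k}sD.\tag{10}$$
The law of $\mathcal A$ and of the linked set is the same under both hypotheses. At each profile we choose one of two options.

- *Mask the profile.* Set $\varphi_\pm=(|g|\pm g)/\tau_\pm$. Then $0\le\varphi_\pm\le8|g|\le1$ and $(1-\varphi_\pm)\tau_\pm=\frac14-|g|$. The profile contributes nothing to the divergence.
- *Leave it unmasked.* Set $\varphi_+=\varphi_-$. The Bernoulli means differ by at most $2|g|$, so the profile contributes at most $40\,\ell g^2$.

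*Theorem 1.* First mask every profile. Then $\mathrm{FDP}_t\le8s\,\mathbb E_{Q_t}|G|\le C^ks$, so we may take $s=\min\{s_0,C^{-k}\delta\}$. Next mask no profile and set $\varphi_\pm=0$. The divergence is at most $C^ks^2N_t$, so we may take $s=\min\{s_0,C^{-k}N_t^{-1/2}\}$. By (10), the larger of the two resulting bounds proves the theorem. $\square$

*The bound on $\mathcal R_{\rm link}$.* The second construction also works with $\varphi_\pm=\omega/(1+\omega)$. With (7), it gives $\mathcal R_{\rm link}\ge C^{-k}DN_1^{-1/2}$.

*Theorem 4.* Define $v$ and $G$ at $t_*$. Mask the profiles with $\omega>t_*$, and set $\varphi_\pm=0$ on the others. On the masked profiles,
$$\varphi_\pm\le8s\,v^k/k!\le8se^v=8s\,\omega/t_*\le\omega\qquad\text{if }s\le t_*/8 .$$
The divergence is at most $C^ks^2N_{t_*}$, and $N_{t_*}\asymp t_*^{-2}$. So we may take $s=\min\{s_0,C^{-k}t_*\}$. Equations (7) and (10) give the lower bound $C^{-k}Dt_*$. $\square$

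### A.4 A common profile carries little information about its effect

We prove Theorem 3(i). The calculation combines an orthogonal expansion of a shuffled likelihood, as in the broken sample problem [Bai and Hsing, 2005; Jiao et al., 2025], with the integration by parts behind the van Trees inequality [Gill and Levit, 1995].

In (9), compare $\tau=0$ with $\tau=g=sG$, where $t=1$ and $s\le s_0$. Under both hypotheses, draw the levels $q(z)$ independently from a fixed density $\nu$ on $[1/4,3/4]$. Choose $\nu$ continuously differentiable, zero at the endpoints, and with $\mathcal I=\int\nu'^2/\nu<\infty$. The estimand is constant under each prior.

For each profile, reveal the list of $(X_i,T_i)$ for all $n$ individuals with that profile, and the list of their outcomes in a uniformly random order. Thinning the two lists independently reproduces the law of the two files. It therefore suffices to bound the divergence for the lists, which are independent across profiles.

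Fix a profile and $n\ge1$. The variables $U_i=T_i-\pi(X_i)$ are i.i.d. and centred, with variance $\sigma^2\le1/4$. For $y\in\{0,1\}^n$, put
$$F_0(q,y)=\prod_iq^{y_i}(1-q)^{1-y_i},\qquad F_j=\frac{\partial_q^jF_0}{j!},\qquad m_j(y)=\int F_j(q,y)\,\nu(q)\,\mathrm dq .$$
Let $e_j$ be the $j$th elementary symmetric polynomial. Expand the product of the Bernoulli likelihoods and average over the order. Given the first list, the second then has probability
$$\sum_{j=0}^n g^j\binom nj^{-1}e_j(U)\,m_j(y)$$
under the alternative, and $m_0(y)$ under the null. The variables $e_j(U)$ are orthogonal, with second moments $\binom nj\sigma^{2j}$. The chi-squared divergence given $n$ is therefore
$$\chi_n^2=\sum_{j=1}^n(g\sigma)^{2j}\binom nj^{-1}\sum_y\frac{m_j(y)^2}{m_0(y)} .$$

Integration by parts gives $m_j=-j^{-1}\int F_{j-1}\,\nu'$. Also $F_j/F_0$ is $e_j$ evaluated at the variables $(y_i-q)/(q(1-q))$, so
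$$\sum_y\frac{F_j^2}{F_0}=\binom nj\big(q(1-q)\big)^{-j}.$$
By the Cauchy–Schwarz inequality,
$$\sum_y\frac{m_j^2}{m_0}\le\frac1{j^2}\int\frac{\nu'^2}{\nu}\sum_y\frac{F_{j-1}^2}{F_0}\le\frac{\mathcal I}{j^2}\binom n{j-1}\Big(\frac{16}3\Big)^{j-1}.$$
Since $j(n-j+1)\ge n$ and $|g|\le1/8$,
$$\chi_n^2\le\mathcal I\sum_{j=1}^n\frac{(g^2/4)^j(16/3)^{j-1}}{j(n-j+1)}\le\frac{\mathcal I\,g^2}{n}.$$

Under both hypotheses $n$ is Poisson with mean $Mp(z)\asymp\omega(z)$. Hence $\mathbb E[\mathbf 1\{n\ge1\}/n]\le C\min\{\omega,1/\omega\}$. Because $|\beta|\le1-\varepsilon$,
$$\min\{\omega,1/\omega\}=e^{-|v|}\le\omega^\beta e^{-\varepsilon|v|}.$$
By (5) and Lemma 1(a), the total Kullback–Leibler divergence is at most
$$Cs^2\sum_z\omega^\beta e^{-\varepsilon|v|}G^2\le C^ks^2N_1 .$$
Take $s=\min\{s_0,C^{-k}N_1^{-1/2}\}$. The two values of $\theta$ differ by $s\,\mathbb E_pG$. Lemma 1(c), (7) and Le Cam's bound give $\mathcal R_{\rm all}\ge C^{-k}DN_1^{-1/2}$. $\square$

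### A.5 Common profiles prevail when $\beta<-1$

For Theorem 3(ii) we use the candidate sums of Ferman and Finamor [2026]:
$$\xi_z=\frac{\big(\sum_{i\in\mathcal A:\,Z_i=z}H_i\big)\big(\sum_{j\in\mathcal B:\,Z_j=z}Y_j\big)}{f_Af_BMp(z)} .$$
These are independent across profiles. Products from two different individuals have mean zero, so $\mathbb E\xi_z=\tau(z)$. Given $n$ individuals with profile $z$, the numerator has second moment at most $n^3/\varepsilon^2$. Hence $\mathbb E\xi_z^2\le C\omega(z)$ whenever $\omega(z)\ge1$.

By (4) and $\kappa(\beta)=0$, we have $\kappa(-1)\ge cd$. Hoeffding's inequality then gives $p_{-1}\{\omega\ge\varepsilon^{-k}\}\ge1/2$. Average (8) over $z^*\sim p$, and over $z$ drawn from $p_{-1}$ conditioned on this event. As in A.2, we obtain weights $a'$ supported on $\{\omega\ge1\}$ such that
$$|a'|\le C^kD\,p_{-1},\qquad\sum_za'(z)g(z)=\mathbb E_pg\quad\text{for all }g\in\mathcal G_k.$$
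The estimator $\sum_za'(z)\xi_z$ is unbiased. Its variance is at most
$$C^kD^2\sum_zp_{-1}(z)^2\,\omega(z)=C^kD^2/\Omega_{-1}.$$
Finally, $\log(\Omega_{-1}/\Omega_\beta)=\int_\beta^{-1}\kappa(b)\,\mathrm db\ge cd$, and $N_1\le C\Omega_\beta$. Thus $\mathcal R_{\rm all}\le C^ke^{-cd}\,\mathcal R_{\rm link}$. For small $c_0$, the factor $C^k$ is absorbed by reducing $c$. $\square$

### A.6 The g-formula extrapolates the false-link probability

Here $k$ is fixed, constants may depend on it, and $X=Z$. In the example of Theorem 2, $p_{\beta(t)}$ has i.i.d. Bernoulli$(w/d)$ fields, so $t$ is selective for small $\varepsilon$. In both Theorems 2 and 4, Lemma 1(a) gives $N_t\ge e^{cd}$ at the threshold used.

**Least squares.** Fix an arm. Let $I_z$ indicate that profile $z$ is linked and lies in that arm, and let $Y_z$ be its linked outcome. Put $\|g\|^2=\sum_z\mathbb E[I_z]\,g(z)^2$. Lemma 2 and Assumption 2 give
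$$\sup g^2\le L\|g\|^2\quad\text{on }\mathcal G_k,\qquad L=CD^2/N_t .$$
The vector $x(z)$ of an orthonormal basis thus satisfies $|x(z)|^2\le L$ for every $z$. The matrix $\Gamma=\sum_zI_zx(z)x(z)^\top$ has $\mathbb E\|\Gamma-\mathrm{Id}\|_F^2\le LD\to0$. So $\Gamma\succeq\mathrm{Id}/2$ with probability tending to one. On that event, for every $g\in\mathcal G_k$,
$$\widehat\mu-g=x^\top\Gamma^{-1}\sum_zI_z\,x(z)\,(Y_z-g(z)).\tag{11}$$

**The last claim of Theorem 4.** In (11), let $g$ be the potential outcome regression of the arm. Condition on $\mathcal A$ and the linked set. The residuals are then independent, with variance at most one and mean at most $t_*$ in absolute value. The average of (11) over $\mathcal A$ is a linear combination of $O_{\mathbb P}(N_{t_*})$ residuals, whose squared coefficients sum to at most $2L$. It is therefore
$$O_{\mathbb P}\big(\sqrt L\,(1+t_*\sqrt{N_{t_*}})\big)=O_{\mathbb P}(Dt_*).$$
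The average of $\tau$ over $\mathcal A$ differs from $\theta$ by $O_{\mathbb P}(M^{-1/2})$, and $M\ge N_{t_*}$. $\square$

**Theorem 2.** Now let $g$ in (11) minimise $\sum_z\mathbb E[I_z(Y_z-g(z))^2]$. This minimum is at most $N_t$. By the normal equations, the sum in (11) has mean zero. Its terms are independent, so its second moment is at most $LN_t$. Hence $\sup|\widehat\mu-g|=O_{\mathbb P}(L\sqrt{N_t})=O_{\mathbb P}(e^{-cd})$.

False links shift the mean outcome by $-\varphi\theta/2$ in the treated arm and by $+\varphi\theta/2$ in the control arm. The two minimisers thus differ by $\theta(1-\Pi\varphi)$, where $\Pi$ is the projection onto $\mathcal G_k$ in $L^2(Q_t)$. Lemma 2 gives $\sup|\Pi\varphi|\le CD$, so replacing the average over $\mathcal A$ by $\mathbb E_p$ costs $O_{\mathbb P}(DM^{-1/2})$. Therefore
$$\widehat\theta_{\mathrm G}=\theta\,(1-\mathbb E_p\Pi\varphi)+O_{\mathbb P}(e^{-cd}).\tag{12}$$

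Let $J=\sum_iZ_i-w$. Both $Q_t$ and $\varphi$ are invariant under permutations of the fields. The invariant elements of $\mathcal G_k$ are the polynomials of degree at most $k$ in $J$, so $\Pi\varphi$ is the projection onto these polynomials. Uniformly in $0\le j\le d-w$,
$$Q_t(J=j)\ \propto\ \binom d{w+j}\rho^j\,(1+O(t)),\qquad\varphi=t\rho^j(1+O(t))\ \text{ on }\{J=j\}.$$
Consecutive terms $\binom d{w+j}\rho^j$ have ratio $\rho(d-w-j)/(w+j+1)$. This ratio tends to $r<1$ for each fixed $j$, and is uniformly at most $r+o(1)$.

By dominated convergence, the normal equations for $\Pi\varphi/t$ converge to those for $\rho^J$ under the geometric law $(1-r)r^j$, whose Gram matrix is nonsingular. In particular, $\mathrm{FDP}_t/t\to(1-r)/(1-r\rho)$. The coefficients of $\Pi\varphi/\mathrm{FDP}_t$ converge to those of the degree-$k$ projection, under the geometric law, of
$$\psi(j)=\rho^j\,\frac{1-r\rho}{1-r}.$$

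The Meixner polynomials $\mathsf M_n$ are defined by
$$\sum_{n\ge0}\mathsf M_n(j)\,\zeta^n=(1-\zeta/r)^j(1-\zeta)^{-j-1}.$$
They are orthogonal under this geometric law, with squared norms $r^{-n}$. The polynomial $\mathsf M_n$ has degree $n$ and leading coefficient $(1-1/r)^n/n!$ [Koekoek et al., 2010, §9.10]. At $\zeta=r(1-\rho)/(1-r\rho)$ the generating function equals $\psi$, and the series converges in $L^2$ because $\zeta^2<r$. The projection of $\psi$ is thus $\sum_{n\le k}\zeta^n\mathsf M_n$, with leading coefficient
$$\frac1{k!}\Big(-\frac{(1-\rho)(1-r)}{1-r\rho}\Big)^k .$$
Under $p$, the bounded variable $J/d$ converges in probability to $\alpha-u$. The leading term therefore dominates, and
$$\mathbb E_p\Pi\varphi=(1+o(1))\,\mathrm{FDP}_t\,\frac{(\gamma d)^k}{k!}.$$
Substituting in (12) completes the proof. $\square$
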